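# Strong control of false discovery rates under weak dependence: a sharp condition for normal test statistics

Claude

*Autonomous unpublished manuscript*

**Summary.** Storey, Taylor and Siegmund showed that step-up procedures asymptotically control the false discovery rate (FDR) under weak dependence, provided that a positive fraction of the hypotheses is rejected. We determine how much dependence can be tolerated when nothing is assumed about the signals. Consider $m$ normal statistics whose correlation matrix has its smallest eigenvalue bounded away from 0. If the largest eigenvalue is $o(m/\log m)$, then the unmodified Benjamini–Hochberg procedure controls the FDR asymptotically, uniformly over all mean vectors, for one-sided and two-sided tests. The condition permits strong correlations of either sign within clusters of nearly linear size, and it cannot be weakened. If the largest eigenvalue is $\gamma m/\log m$, control can fail for every $\gamma>0$. The limiting FDR at level $\alpha$ is then at most $\alpha\{1+\sqrt{\gamma/\pi}\}$, and for one-sided tests the constant is best possible. We also treat the adaptive procedures and singular correlation matrices. The main tool is an optional stopping inequality in which convexity takes the place of the martingale property.

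*Keywords:* Ehrhard's inequality; Long-range dependence; Multiple comparisons; Optional stopping; Sparse signals

## 1. Introduction

Suppose that $m$ hypotheses are tested and $R$ are rejected, of which $V$ are true. The false discovery rate is $\mathrm{FDR}=E[V/(R\vee1)]$. For independent $p$-values, the procedure of Benjamini and Hochberg (1995), or BH procedure, keeps the FDR below a chosen level $\alpha$ whichever hypotheses are false. This property is called strong control.

In applications the statistics are dependent, and a standard justification for using the procedure is theorem 4 of Storey *et al.* (2004). It gives asymptotic control when the empirical distributions of the $p$-values converge and the limiting FDR estimate falls below $\alpha$ at some fixed threshold. The second condition concerns the unknown signals. It excludes the global null hypothesis, and every problem in which the fraction of signals tends to 0. The martingale argument in the same paper needs no such condition, but it requires independence. We ask how weak the dependence must be for control to hold whatever the signals are.

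We answer this question for normal statistics with correlation matrix $\Sigma$, assuming that its smallest eigenvalue is bounded away from 0. Write $\|\Sigma\|$ for the largest eigenvalue. The empirical distributions concentrate as soon as $\|\Sigma\|=o(m)$. Theorems 1 and 2 show that strong control costs exactly one logarithm more:
$$\|\Sigma\|=o(m/\log m).$$
They also give nearly matching bounds for the worst FDR at the critical order. Theorem 3 covers the adaptive procedures of Storey *et al.* (2004). Theorem 4 is a finite sample bound, averaged over levels, that needs no assumption on the smallest eigenvalue.

Under our condition the number of small null $p$-values need not be close to its mean, even when that mean is a power of $m$. A law of large numbers is therefore unavailable. We return to optional stopping instead. We show that the event that the procedure has not yet stopped is essentially a convex set in the underlying Gaussian space. On such a set the normalized null count can drift upwards only through a single direction, and $\|\Sigma\|$ limits how strongly the null statistics can load on that direction.

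Asymptotic control with a non-vanishing threshold was studied further by Ferreira and Zwinderman (2006) and Wu (2008). Clarke and Hall (2009) treated linear processes, and Liu and Shao (2014) treated sparse correlation with a growing number of strong signals. Gontscharuk and Finner (2013) showed that convergence of the empirical distributions alone is insufficient; see also Finner *et al.* (2007). For normal statistics, Dobriban (2026) and Lei (2026) showed that the BH procedure can exceed its level, and our lower bound adapts Lei's construction. Wei (2026) proved a bound of order $\alpha\log(1/\alpha)$ for arbitrary correlation. Shang and Guo (2026) bounded the FDR by $\alpha$ times a polylogarithmic factor in $1/\alpha$ when correlations decay slightly faster than the inverse logarithm of the lag. Neither bound gives the nominal level. Sun (2026) analysed weak correlation with dense signals and listed the sparse case as open.

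The closest work in method is Wei (2026). Under the two-sided global null hypothesis, Wei stopped convex scores on centrally symmetric convex sets, split off independent noise and used a convex majorant of the normal tail. We use all three ideas. Wei also discarded negatively correlated statistics and averaged over the level, as we do for theorem 4. Signals destroy the symmetry, and at a fixed level no constant factor can be lost. Lemmas 1 and 5 are the new steps that deal with these two difficulties.

Section 2 states the results and Section 3 gives examples. The finite sample proofs are in Section 4 and the large sample proofs are in Section 5.

## 2. Procedures considered and main results

Let $X\sim N_m(\mu,\Sigma)$, where $\Sigma$ is a correlation matrix. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$. One-sided tests of $\mu_i\le0$ use $p_i=\bar\Phi(X_i)$, and two-sided tests of $\mu_i=0$ use $p_i=2\bar\Phi(|X_i|)$. Set $\omega=1$ in the first case and $\omega=\frac12$ in the second. Let $\pi_0$ be the proportion of true null hypotheses and $\Sigma_0$ the corresponding submatrix of $\Sigma$.

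Let $R(t)=\#\{i:p_i\le t\}$, and let $V(t)$ be the same count over the true null hypotheses. For fixed $\lambda\in[0,1)$ and $\alpha\in(0,1)$, the procedure of Storey *et al.* (2004) rejects when $p_i\le\hat t$, where
$$\hat\pi_0=\frac{m-R(\lambda)}{(1-\lambda)m},\qquad \hat t=\sup\left\{t\le1:\frac{\hat\pi_0mt}{R(t)\vee1}\le\alpha\right\}.$$
We denote its FDR by $\mathrm{FDR}_\lambda(\alpha)$. The case $\lambda=0$ is the BH procedure.

In the asymptotic results $\mu$ and $\Sigma$ vary arbitrarily with $m$, so the conclusions are uniform in $\mu$. Theorems 1–3 assume that
$$\Sigma-s^2I\ \text{ is positive semidefinite for some fixed } s\in(0,1).\tag{1}$$

### 2.1. The BH procedure provides strong control when $\|\Sigma\|=o(m/\log m)$

**Theorem 1.** Suppose that condition (1) holds, that $\|\Sigma\|=o(m)$ and that $\limsup\|\Sigma_0\|\log(m)/m\le\gamma<\infty$. Then, for every $\alpha\in(0,1)$,
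$$\limsup_{m\to\infty}\{\mathrm{FDR}_0(\alpha)-\pi_0\alpha\}\le\omega\alpha\sqrt{\gamma/\pi}.$$
In particular, $\mathrm{FDR}_0(\alpha)\le\pi_0\alpha+o(1)$ if $\|\Sigma\|=o(m/\log m)$. This last bound also holds if the assumption on $\|\Sigma_0\|$ is replaced by
$$\bar\rho:=m^{-2}\sum_{i,j\text{ null}}|\Sigma_{ij}|=o(1/\log m).$$

### 2.2. The order $m/\log m$ cannot be improved

Let $F_{m,\lambda}(\gamma)$ be the supremum of $\mathrm{FDR}_\lambda(\alpha)$ over all $\mu$ and all $\Sigma$ that satisfy condition (1) and $\|\Sigma\|\le\gamma m/\log m$. For a standard normal variable $W$, put
$$M_\gamma=\sup_{0\le\sigma\le\sqrt{2\gamma}}\exp(\sigma W-\sigma^2/2).$$

**Theorem 2.** For all $s,\alpha\in(0,1)$, $\lambda\in[0,1)$ and $\gamma>0$, and for both kinds of test, $\liminf F_{m,\lambda}(\gamma)>\alpha$. For one-sided tests,
$$E[1\wedge\alpha M_\gamma]\le\liminf F_{m,0}(\gamma)\le\limsup F_{m,0}(\gamma)\le E[\alpha M_\gamma]=\alpha\{1+\sqrt{\gamma/\pi}\}.$$

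The two bounds differ only through the truncation at 1. Their excesses over $\alpha$ are asymptotically equal as $\gamma\to0$, and also as $\alpha\to0$. For $\alpha=0.05$ and $\gamma=\frac12$, both bounds lie between 0.0698 and 0.0700.

### 2.3. The adaptive procedures provide strong control

**Theorem 3.** Suppose that condition (1) holds and fix $\lambda\in(0,1)$.

(a) If $\|\Sigma\|=o(m/\log m)$, then $\int_0^1\{\mathrm{FDR}_\lambda(\alpha)-\alpha\}_+\,d\alpha\to0$.

(b) There is an absolute constant $K$ such that, if $\|\Sigma\|=o(m/\log^Km)$, then $\limsup\mathrm{FDR}_\lambda(\alpha)\le\alpha$ for every $\alpha\in(0,1)$.

The proof gives $K=136$, which we have not tried to reduce.

### 2.4. A finite sample bound for every correlation matrix

**Theorem 4.** For $0<\alpha_0<\alpha_1<1$ there is a constant $C$ such that, for all $m\ge2$, all $\mu$ and all correlation matrices $\Sigma$, singular or not,
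$$\int_{\alpha_0}^{\alpha_1}\{\mathrm{FDR}_0(\alpha)-\pi_0\alpha\}_+\,d\alpha\le C\left(\frac{\|\Sigma_0\|\log^{10}m}{m}\right)^{1/4}.$$

*Remark 1.* Suppose that $\|\Sigma_0\|=o(m/\log^{10}m)$. Draw the level uniformly from $[(1-\eta_m)\alpha,\alpha]$, independently of the data, with $\eta_m\to0$ sufficiently slowly. By theorem 4, the BH procedure then has FDR at most $\pi_0\alpha+o(1)$, with no other assumption on $\Sigma$.

## 3. Examples

### 3.1. Long-range dependence

Let $X-\mu$ be part of a stationary sequence with autocorrelations $r_k$ and a spectral density that is bounded away from 0. If $r_k\log k\to0$, which is the condition of Berman (1964), then the absolute row sums of $\Sigma$ are $o(m/\log m)$. Theorem 1 gives strong control. If $r_k$ decays like any negative power of $k$, theorem 3(b) applies too.

### 3.2. Large blocks and many factors

Under condition (1), theorem 1 covers independent blocks of size $o(m/\log m)$ with arbitrary correlation inside each block. For instance, take $\lceil\log^2m\rceil$ blocks of nearly equal size, each with equicorrelation 0.9. The block factors are all $O_p(\sqrt{\log\log m})$, so $V(t)/(mt)\to0$ in probability at $t=m^{-1/2}$. Thus tail counts need not resemble their means.

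Theorem 1 also covers models with $d$ factors of comparable strength, for which $\|\Sigma\|=O(m/d)$, as soon as $d/\log m\to\infty$. Here typical correlations can be of order $d^{-1/2}$, which may be nearly as large as $(\log m)^{-1/2}$.

## 4. Finite sample proofs

To treat both kinds of test together, put $n=m/\omega$. In the two-sided case set $X_{m+i}=-X_i$ and $\mu_{m+i}=-\mu_i$. Let $J_0\subset\{1,\dots,n\}$ index the statistics that belong to true null hypotheses. Then $|J_0|=\pi_0n$ and $\mu_j\le0$ on $J_0$. Write $Z_j=X_j-\mu_j$ and $\kappa=\|\Sigma_0\|/m$, and define
$$N(y)=\#\{j\le n:X_j\ge y\},\qquad \hat Q(y)=\frac{N(y)}{n\bar\Phi(y)}.$$
The procedure rejects the statistics that are at or above the first $y$ at which $\hat Q(y)\ge\hat a:=\hat\pi_0/\alpha$. In the two-sided case this search is restricted to $y\ge0$.

### 4.1. Optional stopping at convex times

Under condition (1), write
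$$Z_j=w_j+s\xi_j,\qquad w_j=\langle u_j,W\rangle,\qquad |u_j|=r:=\sqrt{1-s^2},\qquad x_j=\mu_j+w_j .$$
Here $W$ is a standard normal vector, and $\xi_1,\dots,\xi_m$ are standard normal variables that are independent of each other and of $W$. In the two-sided case $u_{m+i}=-u_i$ and $\xi_{m+i}=-\xi_i$. Define
$$Q_j(y)=\frac{\Phi\{(x_j-y)/s\}}{n\bar\Phi(y)},\qquad Q=\sum_{j\le n}Q_j=E[\hat Q\mid W],\qquad L=\sum_{j\in J_0}Q_j .$$
Since $-1<(\log\Phi)''<0$, for each $t_0$ the function
$$t\mapsto Q_j(t)\exp\{(t-t_0)^2/(2s^2)\}\ \text{ is convex.}\tag{2}$$

Let $h=\phi/\bar\Phi$. Then $h$ is increasing, $h'(v)=h(v)\{h(v)-v\}$, and $h(v)-v$ is decreasing and asymptotic to $1/v$ as $v\to\infty$. If $F$ is a bounded function of $W$ and $f(v)=E[F\mid Z_j=v]$, integration by parts gives
$$\frac{d}{dy}E[F\mid Z_j\ge y]=E\left[f'(Z_j)\frac{h(y)}{h(Z_j)}\,\middle|\,Z_j\ge y\right].\tag{3}$$

We use four known inequalities. Put $\mathcal I=\phi\circ\Phi^{-1}$.

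- **(G1)** If $f$ is convex, then $\Pr\{f(W)\le t\}$ is log-concave in $t$ (Prékopa, 1973).
- **(G2)** If $A$ is convex and $U$ is a non-degenerate normal vector, then $\Phi^{-1}\{\Pr(U+x\in A)\}$ is concave in $x$ (Ehrhard, 1983).
- **(G3)** If $f:\mathbb R\to[0,1]$ is smooth and $Z$ is standard normal, then $\mathcal I\{Ef(Z)\}\le E\,\mathcal I\{f(Z)\}+E|f'(Z)|$ (Bobkov, 1997).
- **(G4)** If $A$ and $B$ are at distance at least $d$, then $\Pr(W\in A)\Pr(W\in B)\le e^{-d^2/4}$ (Maurey, 1991).

Call a function $\tau$ of $W$ a *convex time* if $\{\tau>y\}$ is a convex set for every $y$.

**Lemma 1.** There are constants $b_0$ and $C$, depending only on $s$, with the following property. If $\tau$ is a convex time and $b_0\le b\le\tau\le b'$, then there is a number $y^*\ge b$ such that $\Pr(\tau>y^*)\le b^{-3}$ and
$$E\,L(\tau\wedge y^*)\le\pi_0+b'\left\{\omega\sqrt{\kappa/(2\pi)}+C\kappa\right\}+C/b .$$
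The term in braces may be replaced by $C\bar\rho^{1/2}$.

*Proof.* Fix $y\ge b$ and a convex set $A$ with $p=\Pr(W\in A)\in[y^{-3},1)$. The vector $\bar w=E[W1_A]/\mathcal I(p)$ has length at most 1, because a half-space maximizes $E[\langle e,W\rangle1_A]$ for given $p$ and a given unit vector $e$. Put $\beta_j=\langle u_j,\bar w\rangle$ and $f(v)=\Pr(W\in A\mid Z_j=v)$. We claim that
$$f'(v)\le\frac{(\beta_j)_+}{\sqrt{2\pi}}+C\beta_j^2+Cy^{-2}\qquad\text{for all }v\ge y.\tag{4}$$

Given $Z_j=v$, the law of $W$ is $N(vu_j,I-u_ju_j^{\mathrm T})$. Hence $g=\Phi^{-1}\circ f$ is concave by (G2), and $|g'|\le r/s$ by the Neyman–Pearson lemma. Also $f'=\mathcal I(f)g'$. We may assume that $f'(v)>0$, so that $f$ increases on $(-\infty,v]$.

If $p\ge1-y^{-3}$, then $1-f(v)\le2(1-p)$. Hence $f'(v)\le C\,\mathcal I(2y^{-3})\le Cy^{-2}$.

Otherwise $\mathcal I(p)\ge\mathcal I(y^{-3})$, and so
$$\beta':=(\beta_j)_++3\phi(y)/\mathcal I(p)\le(\beta_j)_++y^{-2}.$$
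We have $Ef'(Z_j)=E[Z_j1_A]=\beta_j\mathcal I(p)$. The unimodal function $f$ decreases only beyond $y$, and by at most 1 in total. Therefore $E|f'(Z_j)|\le\beta_j\mathcal I(p)+2\phi(y)$. By (G3),
$$E[\mathcal I\{f(Z_j)\};Z_j\le v]\ge\mathcal I(p)-E|f'(Z_j)|-\bar\Phi(y)\ge(1-\beta')\mathcal I(p).$$
Since $g'$ is non-increasing,
$$g'(v)(1-\beta')\mathcal I(p)\le E[f'(Z_j);Z_j\le v]\le\beta'\mathcal I(p).$$
Thus $g'(v)\le\beta'+\beta'g'(v)$. Applying this inequality twice gives $g'(v)\le\beta'+(1+r/s)\beta'^2$. As $\mathcal I\le1/\sqrt{2\pi}$, inequality (4) follows.

Next, $n^{-1}\sum_{J_0}\beta_j^2\le\kappa$, and
$$\frac1n\sum_{j\in J_0}(\beta_j)_+\le\frac{\omega}{m}\sum_{i\in J_0,\ i\le m}|\beta_i|\le\omega\min(\kappa,\bar\rho)^{1/2}.$$
For the bound involving $\bar\rho$, note that the middle sum is at most $|\sum\pm u_i|$ for suitable signs. Since $\beta_j^2\le|\beta_j|$, we also have $n^{-1}\sum_{J_0}\beta_j^2\le\bar\rho^{1/2}$.

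Finally, let $y^*=\inf\{y\ge b:\Pr(\tau>y)<y^{-3}\}$, so that $\Pr(\tau>y^*)\le b^{-3}$. Put
$$L^0(y)=\frac1n\sum_{j\in J_0}\frac{\Pr(Z_j\ge y\mid W)}{\bar\Phi(y)}\ge L(y).$$
Then $E[1_AL^0(y)]=n^{-1}\sum_{J_0}\Pr(W\in A\mid Z_j\ge y)$, and
$$E\,L^0(\tau\wedge y^*)=\pi_0+\int_b^{y^*}E[1_{\{\tau>y\}}(L^0)'(y)]\,dy .$$
Apply expressions (3) and (4) with $A=\{\tau>y\}$, noting that the integrand is 0 when $p=1$ and that $y^*\le b'$. $\square$

The next lemma relates $L$ to the procedure by the usual leave-one-out argument. For a given $b>0$, let
$$\zeta(a)=\inf\{y\ge b:\hat Q(y)\ge a\},\qquad\hat\zeta=\zeta(\hat a).$$
Let $D$ be the proportion of false discoveries when the statistics $X_j\ge\hat\zeta$ are rejected.

**Lemma 2.** Suppose that $\lambda=0$ or $2\bar\Phi(b)\le\lambda$. For any function $\tau$ of $W$ and any constants $a_->0$ and $\eta\in(0,1)$,
$$E[D;\ \tau-\eta\le\hat\zeta\le\tau,\ \hat a\ge a_-\mid W]\le\{L(\tau)+C\eta\,Q(\tau-1)\}/a_- .$$

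*Proof.* Let $\zeta^{(j)}$ be the value of $\hat\zeta$ when $X_j$ is replaced by $+\infty$, and its mirror image, if any, by $-\infty$. Given $W$, it is independent of $X_j$. If $X_j\ge\hat\zeta$, the replacement changes neither $\hat a$ nor $\hat Q$ on $[b,\hat\zeta]$, so $\zeta^{(j)}=\hat\zeta$.

Since $N(\hat\zeta)\ge\hat an\bar\Phi(\hat\zeta)$, the left-hand side is at most
$$a_-^{-1}\sum_{j\in J_0}\ \sup_{\tau-\eta\le y\le\tau}Q_j(y).$$
By property (2) with $t_0=\tau$, each supremum is at most $Q_j(\tau)+C\eta\,Q_j(\tau-1)$. $\square$

### 4.2. Proof of theorem 4

Put $\ell=\log m$, $\varepsilon=(\kappa\ell^2)^{1/4}$ and $d=\varepsilon/\ell$. The asserted bound is $C\varepsilon\ell^2$, so we may assume that $\varepsilon\ell^2$ is smaller than a suitable constant. We may also assume that $J_0$ is not empty, so that $\kappa\ge1/m$.

Let $\rho_{ij}=\mathrm{corr}(X_i,X_j)$ and, for $i\in J_0$, let $B_i=\{j:\rho_{ij}<-d\}$. Since $\sum_{i\in J_0}\rho_{ij}^2\le\kappa n$, each $j$ lies in at most $\kappa n/d^2$ of these sets. Call $i$ *bad* if, for some $k$, more than $\varepsilon k$ of the $k$ largest statistics have indices in $B_i$. Rounding $k$ up to a power of 2, or to $n$, and counting pairs shows that the number of bad $i$ is always at most
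$$C\ell\kappa n/(d^2\varepsilon)=Cn\varepsilon\ell .$$

Let $T=\alpha R/n$, and define $y_1$ by $\bar\Phi(y_1)=\omega\alpha_1$, so that $T\le\bar\Phi(y_1)$. Then, with $0/0=0$,
$$\mathrm{FDR}_0(\alpha)\le\frac\alpha n\sum_{i\in J_0}E\left[\frac{1\{\bar\Phi(Z_i)\le T\}}{T}\right].$$
Fix $i$ and set $X_j(v)=X_j+(v-Z_i)\rho_{ij}$. This vector is independent of $Z_i$ and has the law of $X$ given $Z_i=v$. Let $N(y;v)$ and $T(v)$ be computed from it. With $p=\bar\Phi(v)$, the $i$th expectation equals
$$E\left[\int_0^{\bar\Phi(y_1)}\frac{1\{p\le T(v)\}}{T(v)}\,dp\ \middle|\ y_1-1\le Z_i\le y_1\right].$$

The integrand is at most $1/\{p\vee(\alpha_0/n)\}$, whose integral is at most $C\ell$. The conditioning event has a fixed positive probability. Hence bad indices contribute at most $C\varepsilon\ell^2$ to the FDR. The range $p<n^{-2}$ contributes at most $C/n$. In the remaining range, $0\le v-Z_i\le C\ell^{1/2}$.

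Define
$$N^*(y;v)=\#\{j\notin B_i:X_j+(v-Z_i)(\rho_{ij})_+\ge y\},$$
which is non-decreasing in $v$. Statistics in $B_i$ satisfy $X_j(v)\le X_j$. So, if $i$ is not bad,
$$N^*(y+Cd\ell^{1/2};v)\le N(y;v)\le(1+2\varepsilon)N^*(y;v).$$

Let $T^*_\alpha(v)$ be the largest $\bar\Phi(y)$ such that $y\ge y_1$ and $N^*(y;v)\ge n\bar\Phi(y)/\alpha$, or 0 if there is none. The relevant values of $y$ are at most $C\ell^{1/2}$, where a shift by $Cd\ell^{1/2}$ changes $\log\bar\Phi$ by at most $C\varepsilon$. Thus $T_-\le T(v)\le T_+$, where $T_\pm$ denotes $T^*(v)$ at level $\alpha e^{\pm C\varepsilon}$. Writing $\bar T_\pm=T_\pm\vee(\alpha_0/n)$, we obtain
$$\frac{1\{p\le T(v)\}}{T(v)}\le\frac{1\{p\le T_+\}}{T_+}+\frac{\log\bar T_+-\log\bar T_-}{p\vee(\alpha_0/n)} .$$

The first term has integral at most 1 in $p$. Indeed, $T_+$ is non-increasing in $p$, so it is at least $p^*$ to the left of $p^*=\sup\{p:p\le T_+\}$.

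For the second term, $\log\{T^*_\alpha\vee(\alpha_0/n)\}$ is monotone in $\alpha$ with range at most $C\ell$. The numerator therefore has integral at most $C\varepsilon\ell$ with respect to $\log\alpha$. Integration over $p$ gives $C\varepsilon\ell^2$, and summation over $i$ completes the proof. $\square$

## 5. Large sample proofs

Throughout this section condition (1) holds, $\|\Sigma\|=o(m)$ and $z=\sqrt{2\log m}$. "With high probability" means with probability tending to 1.

### 5.1. Reduction to sparse signals

For functions $g_i$ with values in $[0,1]$,
$$\mathrm{var}\Big\{m^{-1}\sum_{i\le m}g_i(X_i)\Big\}\le\|\Sigma\|/m.\tag{5}$$
To see this, expand each $g_i$ in Hermite polynomials of $Z_i$. The terms of degree $k$ give a quadratic form in the $k$th entrywise power of $\Sigma$, whose norm is at most $\|\Sigma\|$ by Schur's product theorem.

To prove theorems 1 and 3 we may pass to subsequences. Assume therefore that the empirical distribution of $\mu_1,\dots,\mu_n$ converges to a law $\nu$ on $[-\infty,\infty]$. By inequality (5), $N(y)/n$ converges in probability to $G(y)=\int\bar\Phi(y-v)\,\nu(dv)$.

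Suppose first that $\nu(0,\infty]>0$. Then $G(y)/\bar\Phi(y)\to\infty$ as $y\to\infty$, and the argument of Storey *et al.* (2004) applies. Since $\hat\pi_0\le1/(1-\lambda)$, there is a $c>0$ such that $R(\hat t)\ge cm$ with high probability. By inequality (5) and monotonicity, $V(\hat t)\le\pi_0m\hat t+o_p(m)$ and $\hat\pi_0\ge\pi_0-o_p(1)$. Also $\hat\pi_0m\hat t\le\alpha R(\hat t)$. Hence $V/R\le\alpha+o_p(1)$, and $V/R\le\pi_0\alpha+o_p(1)$ when $\lambda=0$. This holds for every $\alpha$, so theorems 1 and 3 follow in this case by bounded convergence.

In the remaining, *sparse*, case we have $G\le\bar\Phi$. Then $\liminf E\hat\pi_0\ge1$. By monotonicity of $N$, we have $\sup_{y\le b}\hat Q(y)\le1+o_p(1)$ for each fixed $b$. This supremum is bounded by $1/\bar\Phi(b)$, so taking conditional expectations gives the same statement for $Q$. We can therefore choose $b=b_m\to\infty$, with $b\le z/2$, such that
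$$\sup_{y\le b}\max\{\hat Q(y),Q(y)\}\le1+o_p(1).\tag{6}$$
With this $b$, the cut-off of the procedure equals $\hat\zeta$ with high probability. It remains to approximate $\hat\zeta$ by a convex time.

### 5.2. A convex substitute for $Q$

In Sections 5.2–5.4, the number $a$ lies in a fixed compact subset of $(1,\infty)$ and $y$ is sufficiently large. Constants $c,C>0$ depend only on this subset and on $s$. Put
$$\varepsilon=\varepsilon(y)=y^{-136},\qquad\delta=\delta(y)=y^{-66},\qquad\theta=y^{-20}.$$

Define a twice continuously differentiable function $\psi$ by
$$\psi(t)=\bar\Phi(2y)+\Phi(t)\quad(t\le-1),\qquad\psi''(t)=\phi(1)e^{(t+1)/y}\quad(t\ge-1).$$
It is increasing and convex, and $\psi\ge\Phi$ because $\phi(1)=\max\Phi''$. Direct integration and Mills's ratio give
$$\psi'\le Cy\,\psi,\qquad\psi-\bar\Phi(2y)\le Cy^2\psi'',\qquad\psi(t)\le Cy^2e^{|t|/y}.\tag{7}$$

Let $J=\{j:\mu_j\le y\}$. For $t\in[y,y+1/y]$ put
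$$q_j(t)=\frac{\psi\{(x_j-t)/s\}}{n\bar\Phi(t)},\qquad\tilde Q_y(t)=\sum_{j\in J}q_j(t),\qquad Q_J(t)=\sum_{j\in J}Q_j(t).$$
Abbreviate $q_j=q_j(y)$ and $\tilde Q_y=\tilde Q_y(y)$. Each $q_j(t)$ is convex in $W$, and $Q_j(t)\le q_j(t)\le Cq_j$. Since $x_j-t\le w_j$ on $J$, the last bound in (7) gives
$$\sum_{j\in J}E[q_j(t);|w_j|>3y]\le e^{-y^2}.\tag{8}$$

Call $y$ *regular* if
$$\Pr\big[\#\{j:x_j>y-s\}\ge k(y)\big]\le\varepsilon,\qquad\text{where }k(y)=y^{-139}n\bar\Phi(y).$$

**Lemma 3.** If $y$ is regular and $t\in[y,y+1/y]$, then with probability at least $1-2\varepsilon$ both $Q(t)$ and $\tilde Q_y(t)$ lie in $[Q_J(t),Q_J(t)+\varepsilon]$.

*Proof.* Each $j\notin J$ has $x_j>y-s$ with probability at least $\frac12$. So with probability at least $\frac13$ this holds for at least a quarter of them. Regularity implies that there are fewer than $4k(y)$ such indices. Thus $Q(t)-Q_J(t)\le Cy^{-139}$.

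Now split $\tilde Q_y(t)-Q_J(t)$ into three parts. Terms with $x_j\le t-s$ contribute at most $\bar\Phi(2y)/\bar\Phi(t)$. Terms with $x_j>t-s$ and $|w_j|\le3y$ contribute at most $Cy^2y^{-139}$, except with probability $\varepsilon$. By inequality (8), the rest contribute at most $\varepsilon/2$, except with probability $\varepsilon$. $\square$

**Lemma 4.** If $y$ is not regular, then $\Pr\{Q(y+y^{-1/2})\ge2a\}\ge1-1/y$.

*Proof.* Each $x_j$ is 1-Lipschitz in $W$. Apply (G4) with $d=24\sqrt{\log y}$. With probability at least $1-y^{-8}$, at least $k(y)$ of the $x_j$ exceed $y-s-d$. On this event
$$Q(y+y^{-1/2})\ge y^{-139}\,\bar\Phi\{(d+2)/s\}\,e^{\sqrt y}\ge y^{-C}e^{\sqrt y}\ge2a.\qquad\square$$

### 5.3. The curve $Q$ cannot stall at the critical value

Even a very small error in $Q$ could move the cut-off a long way if $Q$ touched the level $a$ without crossing it. By (G1), the variable $\tilde Q_y$ can concentrate near $a$ only if $a$ is at the lower end of its distribution. We show that a crossing then follows at once. Call $y$ *saturated* if $\Pr(\tilde Q_y\le a-\delta)\le\delta$.

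**Lemma 5.** If $y$ is regular and saturated, then for $t=y$ or for $t=y+y^{-2}$,
$$\Pr\{Q(t)\ge a+\delta/2\}\ge1-C/y .$$

*Proof.* All sums are over $J$. We measure the correlation among the statistics that contribute to $\tilde Q_y$ by
$$H_j=\sum_lq_l\langle u_j,u_l\rangle^2,\qquad H=\sum_jq_jH_j .$$
Thus $H$ is the squared Frobenius norm of $\sum q_ju_ju_j^{\mathrm T}$.

*Step 1: when $H$ is large, $\tilde Q_y$ is rarely close to $a$.* We show that
$$\Pr(|\tilde Q_y-a|\le\delta,\ H>\theta)\le C/y.\tag{9}$$
On this event $H_j\le\tilde Q_y\le2a$, so $\sum q_j1\{H_j\ge\theta/(4a)\}\ge\theta/(4a)$. By inequality (8), the probability is at most
$$\frac{4a}{\theta}\Big\{\sum_jE[q_j;B_j]+e^{-y^2}\Big\},\qquad B_j=\{|\tilde Q_y-a|\le\delta,\ H_j\ge\theta/(4a),\ |w_j|\le3y\}.$$

Cut each line parallel to $u_j$ into segments of length $1/y$, and consider a segment that meets $B_j$. Along it the normal density varies by a bounded factor, and by (7) so does every $q_l$. Hence $\tilde Q_y\le C$ and $H_j\ge c\theta$ on the whole segment. By (7) again, the second derivative of $\tilde Q_y$ along the segment is at least
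$$cy^{-2}\{H_j-\bar\Phi(2y)/\bar\Phi(y)\}\ge c\theta/y^2 .$$
The part of the segment on which $|\tilde Q_y-a|\le\delta$ therefore has length at most $Cy\sqrt{\delta/\theta}$. It follows that
$$\sum_jE[q_j;B_j]\le Cy^2\sqrt{\delta/\theta}\ \sum_jE[q_j;\tilde Q_y\le C]\le Cy^2\sqrt{\delta/\theta}.$$
Since $y^2\delta^{1/2}\theta^{-3/2}=1/y$, inequality (9) follows.

Take a smooth function $\chi_0$ with values in $[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Put
$$\chi=\chi_0\{\tilde Q_y/(2a)\}\,\chi_0(H/\theta).$$
By (7), $|\nabla\chi|\le Cy$. If $E\chi<1/y$, then inequality (9) gives $\Pr(|\tilde Q_y-a|\le\delta)\le C/y$. Saturation and lemma 3 then prove the result with $t=y$.

Assume from now on that $E\chi\ge1/y$. Write $E_\chi$ for expectation under the density $\chi/E\chi$, which is at most $y$. Where $\chi>0$ we have $\tilde Q_y\le4a$ and, for every unit vector $e$,
$$\sum_jq_j|\langle u_j,e\rangle|\le(\tilde Q_yH^{1/2})^{1/2}\le Cy^{-5}.\tag{10}$$

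*Step 2: averages under $E_\chi$ are lower bounds with high probability.* For constants $c_j\in[0,1]$ and $t\in[y,y+1/y]$, we show that
$$\Pr\Big\{\sum c_jQ_j(t)\ge E_\chi\sum c_jQ_j(t)-Cy^{-7/2}\Big\}\ge1-3\varepsilon.\tag{11}$$
This is a standard lower deviation argument for convex functions (compare Bobkov and Götze (1999)). The function $f=\sum c_jq_j(t)$ is convex. Where $\chi>0$ it satisfies $f\le C$ and, by (7) and (10), $|\nabla f|\le Cy^{-4}$. The set
$$A=\{\chi>0,\ f\ge E_\chi f-y^{-4}\}$$
has probability at least $cy^{-4}E\chi\ge cy^{-5}$. By (G4), $W$ is within distance $y^{1/2}$ of $A$ with probability at least $1-\varepsilon$. On this event, the tangent plane at a nearby point of $A$ gives $f(W)\ge E_\chi f-Cy^{-7/2}$. Finally, $f\ge\sum c_jQ_j(t)$ always, and by lemma 3 the difference is at most $\varepsilon$ with probability at least $1-2\varepsilon$. This proves inequality (11).

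*Step 3: the excess of $a$ over 1 comes from positive means.* Put
$$\bar Q_j=E_\chi Q_j(y),\qquad\Lambda_j=nE\,Q_j(y)=\bar\Phi(y-\mu_j)/\bar\Phi(y).$$
Saturation and lemma 3 give $\sum\bar Q_j\ge a-Cy\delta$.

Let $J'=\{j\in J:\Lambda_j\ge y^{-2}\}$. Apply inequality (11) with $t=y$, taking $c_j=y^{-2}/\Lambda_j$ on $J'$ and $c_j=0$ elsewhere. The non-negative variable $\sum c_jQ_j(y)$ has mean at most $y^{-2}$. Hence
$$\sum_{J'}\bar Q_j/\Lambda_j\le1+Cy^{-3/2}.$$
Since $\bar Q_j\le y\Lambda_j/n$, we also have $\sum_{J\setminus J'}\bar Q_j(1+|\log\Lambda_j|)\le C\log(y)/y$. Using $\log\Lambda\ge1-1/\Lambda$ on $J'$, we conclude that
$$\sum_j\bar Q_j\log\Lambda_j\ge a-1-C\log(y)/y\ge c.\tag{12}$$

*Step 4: positive means make $Q$ rise.* We have $\log\Lambda_j=\int_{y-\mu_j}^yh(v)\,dv$, and $h'/h$ is decreasing. So, for either sign of $\mu_j$,
$$h(y)-h(y-\mu_j)\ge\{h(y)-y\}\log\Lambda_j .$$
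Now
$$E[\chi Q_j(t)]=\frac{\bar\Phi(t-\mu_j)}{n\bar\Phi(t)}\,E[\chi\mid Z_j\ge t-\mu_j],$$
and the derivative of $E[\chi\mid Z_j=v]$ is $E[\langle u_j,\nabla\chi\rangle\mid Z_j=v]$. Differentiating at $t=y$ and using equation (3), we obtain
$$E[\chi Q_j'(y)]\ge\{h(y)-h(y-\mu_j)\}E[\chi Q_j(y)]-E\big[Q_j(y)|\langle u_j,\nabla\chi\rangle|\big].$$
Sum over $j$ and divide by $E\chi$. Inequalities (10) and (12) give
$$E_\chi Q_J'(y)\ge c/y-Cy^{-3}\ge c'/y .$$
By property (2), with $t_0=y$ and $t=y+y^{-2}$,
$$E_\chi Q_J(t)\ge e^{-y^{-4}/(2s^2)}(a-Cy\delta+c'y^{-3})\ge a+cy^{-3}.$$
Inequality (11) with all $c_j=1$ now shows that $Q(t)\ge a+cy^{-3}/2$ with probability at least $1-3\varepsilon$. $\square$

### 5.4. The cut-off is close to a convex time

**Lemma 6.** In the sparse case, let $a=a_m$ be non-random and put $\varepsilon_m=z^{-136}$. There is a convex time $\tau\in[b,z+1]$ such that, with high probability, $Q(\tau-1)\le a$ and
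$$\tau-3b^{-1/2}\le\zeta(a')\wedge z\le\tau\qquad\text{for all }a'\text{ with }|a'-a|\le\varepsilon_m .$$

*Proof.* Put $z_1=z-z^{-1/2}$, so that $n\bar\Phi(z_1)\ge\exp(\sqrt z/2)$. For $0<t\le z_1$, conditional independence gives $\mathrm{var}\{\hat Q(t)\mid W\}\le Q(t)/\{n\bar\Phi(t)\}$. By Chebyshev's inequality, with high probability
$$|\hat Q(t)-Q(t)|\le\varepsilon_m\{1+Q(t)\}\tag{13}$$
simultaneously on any prescribed set of at most $z^C$ points of $[b,z_1]$.

Define a grid by $y_0=b$ and $y_{k+1}=y_k+y_k^{-68}$. Let $Y$ be the first grid point that is not regular, or is saturated, or is at least $z_1$. It is non-random and $Y\le z$. Let $\tau$ be the first grid point $y<Y$ at which $\tilde Q_y\ge a$, and put $\tau=Y+2Y^{-1/2}$ if there is none. Each $\tilde Q_y$ is convex in $W$, so $\tau$ is a convex time.

*Separation on the grid.* Fix a large constant $C_1$. For a grid point $y<Y$, the distribution function of $\tilde Q_y$ is log-concave by (G1) and exceeds $\delta$ at $a-\delta$. Beyond $a-\delta/2$ its logarithm therefore has slope at most $2\log(1/\delta)/\delta$. Hence
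$$\Pr\{|\tilde Q_y-a|\le(C_1+1)\varepsilon(y)\}\le Cy^{-70}\log y .$$
The sum of these bounds over the grid is at most $C\int_b^\infty y^{-2}\log y\,dy$, which tends to 0. The exceptional probabilities in lemma 3 also have a vanishing sum. So, with high probability, at every grid point $y<Y$ the numbers $Q(y)$ and $\tilde Q_y$ lie on the same side of $a$, and $|Q(y)-a|\ge C_1\varepsilon(y)$.

*Lower bound.* Let $y'$ be the last grid point before $\tau\wedge Y$. If there is none, the lower bound follows from $\zeta\ge b$, and $Q(\tau-1)\le a$ follows from expression (6).

Otherwise, note that the squared mesh of the grid is $\varepsilon(y_k)$. Property (2) then gives $Q(t)\le a-(C_1/2-C)\varepsilon(t)$ on $[b,y']$, where $C$ does not depend on $C_1$. Apply inequality (13) on an equally spaced grid of mesh $\varepsilon_m/z$ that starts at $b$. Between its points $\hat Q$ can increase by a factor of at most $1+C\varepsilon_m$. Since $\varepsilon_m\le\varepsilon(t)$, we obtain $\hat Q<a-\varepsilon_m$ on $[b,y']$ when $C_1$ is large. Thus $\zeta(a')\wedge z\ge y'\ge\tau-3b^{-1/2}$. Together with expression (6), the bound on $Q$ also gives $Q(\tau-1)\le a$.

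*Upper bound.* If $\tau<Y$, then $Q(\tau)\ge a+C_1\varepsilon_m$, and inequality (13) on the grid $(y_k)$ gives $\hat Q(\tau)\ge a+\varepsilon_m$.

Otherwise $\tau=Y+2Y^{-1/2}$. If $Y+Y^{-1/2}\ge z_1$, then $\tau\ge z$ and there is nothing to prove. If not, lemma 4 or lemma 5 applies at $Y$. It supplies a non-random $t\in[Y,Y+Y^{-1/2}]$ at which $Q(t)\ge a+\delta(Y)/2$ with high probability. By inequality (13), $\hat Q(t)\ge a+\varepsilon_m$, so $\zeta(a')\le\tau$. $\square$

### 5.5. Proof of theorems 1 and 3

Only the sparse case remains. Let $\tau$ be a time given by lemma 6, and suppose that, for some non-random $\eta\to0$,
$$\tau-\eta\le\hat\zeta\wedge z\le\tau\quad\text{with high probability.}\tag{14}$$
Since $n\bar\Phi(z)\to0$ and $\hat a$ is bounded, for large $m$ either $\hat\zeta\le z$ or nothing is rejected. Also $\hat a\ge1/\alpha-o_p(1)$. Apply lemma 2 on the event $\{\tau\le y^*,\ Q(\tau-1)\le C\}$, which depends only on $W$ and has high probability. Since a proportion is at most 1, the exceptional events contribute $o(1)$. Thus
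$$\mathrm{FDR}_\lambda(\alpha)\le\{\alpha+o(1)\}\,E\,L(\tau\wedge y^*)+o(1).$$

If $\kappa\le\{\gamma+o(1)\}/\log m$, then lemma 1 with $b'=z+1$ gives
$$E\,L(\tau\wedge y^*)\le\pi_0+\omega\sqrt{\gamma/\pi}+o(1).$$
If $\bar\rho=o(1/\log m)$, it gives the bound $\pi_0+o(1)$. It therefore suffices to verify condition (14).

For theorem 1, $\hat a=1/\alpha$, and lemma 6 applies with $a=1/\alpha$.

For theorem 3(b), take $a=E\hat\pi_0/\alpha$ and $K=136$. Inequality (5) gives $|\hat a-a|\le\varepsilon_m$ with high probability, and lemma 6 again applies.

For theorem 3(a), keep $a=E\hat\pi_0/\alpha$. Choose $d=d_m$ such that $\sqrt{\|\Sigma\|/m}=o(d)$ and $dz\to0$. For each $\alpha$, inequality (5) gives $\zeta(a-d)\le\hat\zeta\le\zeta(a+d)$ with high probability. The function $\zeta(\cdot)\wedge z$ is non-decreasing with values in $[0,z]$, so
$$\int E[\zeta(a+d)\wedge z-\zeta(a-d)\wedge z]\,da\le2dz\to0 .$$
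Change variables from $a$ to $\alpha$. Along a subsequence the integrand tends to 0 for almost every $\alpha\in(0,1)$. For each such $\alpha$, lemma 6 applied at $a+d$ gives condition (14). Bounded convergence in $\alpha$ completes the proof. $\square$

### 5.6. Proof of theorem 2

The upper bound is theorem 1. For the lower bound we follow Lei (2026) in letting rare signals select the cut-off according to a weak factor that is shared by the null statistics. The construction below also respects both eigenvalue constraints.

Fix numbers
$$0<\sigma_1<\dots<\sigma_k<\bar\sigma<\sqrt{2\gamma},\qquad-\infty=v_0<v_1<\dots<v_k<\infty .$$
Put $\rho=\bar\sigma/z$ and $y_l=\sigma_l/\rho$, and let $W$ be a scalar standard normal variable. For each $l\le k$ take $m_l=\lceil m\exp(-r^2y_l^2/2)\rceil$ alternative statistics
$$X_i=r^2y_l+r(v_l-W)+s\xi_i .$$
The other statistics are null, with $X_i=\rho W+\sqrt{1-\rho^2}\,\xi_i$. Each $m_l$ is $O(m^{1-c})$. So, for large $m$, condition (1) holds and
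$$\|\Sigma\|\le1+m\rho^2+\sum_lm_l\le\gamma m/\log m .$$
We are in the sparse case, and $\hat\pi_0\to1$ in probability.

Condition on $W=w\in(v_{j-1},v_j)$. Uniformly in $0\le y\le z$, the null statistics contribute $\mathcal L_{\rho y}(w)+o(1)$ to $E[\hat Q(y)\mid W=w]$, where
$$\mathcal L_\sigma(w)=\begin{cases}e^{\sigma w-\sigma^2/2}&\text{for one-sided tests,}\\ \cosh(\sigma w)\,e^{-\sigma^2/2}&\text{for two-sided tests.}\end{cases}$$

For group $l$ put $\Delta=r(w-v_l)$ and $t=y-y_l$. When $y\ge r^2y_l-\Delta$, Mills's ratio shows that the logarithm of its contribution is
$$-y_l\Delta+\frac{t^2}{2}-\frac{(t+\Delta)^2}{2s^2}+O(\log z).$$
For smaller $y$ the contribution is at most $m_l/\{n\bar\Phi(r^2y_l-\Delta)\}$, which is $o(1)$ because $r^4<r^2$. Mirror images contribute at most $m_l/n$. Since $s<1$, we draw three conclusions.

(a) Groups $l<j$, for which $\Delta>0$, contribute $o(1)$ uniformly.

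(b) Groups $l\ge j$ contribute $o(1)$ uniformly on $y\le y_j-z^{2/3}$.

(c) The contribution of group $j$ at $y_j$ tends to infinity.

We have $n\bar\Phi(y_k)\ge m^c$. Chebyshev's inequality on a grid of mesh $z^{-2}$ therefore transfers these statements, and the statement for the null statistics, to the actual counts on $[0,y_k]$.

With high probability, then, $\hat\zeta\le y_j$. As $\hat Q$ has no upward jumps, $\hat Q(\hat\zeta)=\hat a=1/\alpha+o_p(1)$. If $\hat\zeta\le y_j-z^{2/3}$, the proportion of false discoveries is $1-o_p(1)$. Otherwise it is $\alpha\mathcal L_{\sigma_j}(w)+o_p(1)$. By Fatou's lemma,
$$\liminf F_{m,\lambda}(\gamma)\ge\sum_{j\le k}E[1\wedge\alpha\mathcal L_{\sigma_j}(W);\ v_{j-1}<W<v_j].$$
Approximation by step functions now gives
$$\liminf F_{m,\lambda}(\gamma)\ge E[1\wedge\alpha\mathcal L_{\sigma(W)}(W)]$$
for every non-decreasing function $\sigma:\mathbb R\to[0,\sqrt{2\gamma}]$.

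Take $\sigma(w)=\sqrt{2\gamma}\,1\{w>v\}$, with $v$ so large that $\mathcal L_{\sqrt{2\gamma}}(w)>1$ for $w>v$. The bound then exceeds $\alpha$ for both kinds of test.

For one-sided tests take $\sigma(w)=w_+\wedge\sqrt{2\gamma}$, so that $\mathcal L_{\sigma(W)}(W)=M_\gamma$. Integration over the ranges $w<0$, $0\le w\le\sqrt{2\gamma}$ and $w>\sqrt{2\gamma}$ gives
$$EM_\gamma=\tfrac12+\sqrt{\gamma/\pi}+\tfrac12.\qquad\square$$

## 6. Discussion

For normal statistics that satisfy condition (1), the BH procedure needs no assumption on the signals once $\|\Sigma\|=o(m)$ is strengthened to $\|\Sigma\|=o(m/\log m)$. The logarithm has a simple origin. The cut-off can move over a range of length $\sqrt{2\log m}$, and lemma 1 bounds the upward drift of the normalized null count by about $\sqrt{\|\Sigma_0\|/(2\pi m)}$ per unit length. Theorem 2 shows that rare signals can exploit almost all of this drift.

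We have not determined whether theorem 1 holds without condition (1), since theorem 4 requires a higher power of the logarithm and averages over the level. Nor have we determined whether theorem 3(b) holds with $K=1$. The error terms in Section 5 decrease slowly, so the proofs identify the limit but do not give useful numerical guarantees for moderate $m$.
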